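\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\crd}{cr}

\title{When Does a Batch of Linear Queries Need the $\sqrt{\log(1/\del)}$?\\
A Nearly Tight Criterion for Sub-Gaussian Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
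The Gaussian mechanism multiplies its noise variance by $\log(1/\del)$ to guard against privacy losses that are rarely realised.
For a batch of linear queries fixed in advance, we identify, almost exactly, the databases on which this factor can be avoided while keeping sub-Gaussian error.

Suppose that record $i$ of $n$ contributes the vector $g_i$ to the answers, and let $A=\sum_i g_ig_i^\top$.
Fix $\eps\le1$.
Our criterion is that every set $R$ of at most $\lceil\log(n/\del)\rceil$ records satisfies $\sum_{i\in R}g_ig_i^\top\preceq KI+\eta A$, where $\eta>0$ is a constant.
For each $K$ we construct a procedure that is $(\eps,\del)$-differentially private on all databases, has sub-Gaussian error with variance proxy $O(KI+A)$, and answers with probability at least $0.9$ whenever the criterion holds.
The term $A$ has the size of bootstrap sampling error, and nothing is assumed about its spectrum.
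Conversely, for small $\del\le1/n$, every private procedure whose proxy is smaller by a factor of order $\log\log(1/\del)$ must refuse, with probability at least $1/2$, on every database that fails the criterion.

Unit-norm records without near-duplicates have $K=O(1)$.
For large enough samples from a sub-Gaussian distribution with arbitrary covariance, $K$ is controlled by the tail of the spectrum.
The procedure reshapes its noise according to each record's realised privacy loss, and we show that in high dimension no filter applied to ordinary Gaussian noise can match it.
The procedure is not computationally efficient.
\end{abstract}

\section{Introduction}

To answer $k$ linear queries on records of norm at most one under $(\eps,\del)$-differential privacy (DP), the Gaussian mechanism adds noise of variance $\Theta(\log(1/\del)/\eps^2)$ to each answer.
On a typical run, the privacy loss of a record is only about $\eps/\sqrt{\log(1/\del)}$.
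The factor $\log(1/\del)$ is there for the rare runs on which the noise points along that record.

A privacy filter that observes the realised loss might hope to save this factor.
Taylor, Vippathalla and Coon \cite{TVCa} classify filters as spec-level, mechanism-level or realisation-level, according to whether they use the prior specification, the instantiated mechanisms or the released outputs.
They construct processes on which each level is arbitrarily better than the one below, and ask when additional information is valuable in general.
Their earlier work \cite{TVCb} reports gains for Gaussian noise when there are only two possible databases.

With a realistic database space there is an obstacle.
Steinke and Ullman \cite{SU} proved that the factor is necessary for every algorithm in the worst case.
Their hard databases, however, repeat each record many times.
This leaves a natural question: \emph{on which databases is the factor really needed?}

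We answer this question for queries that are fixed in advance.
Call a database crowded if there is a direction in which about $\log(n/\del)$ of its $n$ records are jointly large and are not outweighed by the remaining records.
Our main result is that crowding is the only obstacle.
On every database, the factor $\log(1/\del)$ can be replaced by the amount of crowding, at the cost of an additional error comparable to resampling the data.
The database may have a large mean, dominant principal components, large clusters or any spectrum, and $k$ may be far larger than $n$.

\subsection{Our Contributions}

\paragraph{Noise set by crowding.}
Given a tolerance $K$, we construct a procedure that either answers all the queries or refuses.
It is $(\eps,\del)$-DP on all databases.
Its error consists of an isotropic part of variance $O(K/\eps^2)$ and a sampling part, and neither depends on $\del$.
It answers with probability at least $0.9$ on every database whose crowding is at most $K$ (Theorem~\ref{thm:main}).

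\paragraph{A converse for each database.}
For fixed $\eps$ and small $\del\le1/n$, the criterion is necessary up to a factor $O(\log\log(1/\del))$ in the sub-Gaussian variance proxy (Theorem~\ref{thm:converse}).
This holds for each individual database, even against procedures designed for it.
For worst-case Euclidean error, the dependence on $K$ is optimal up to a constant, with no assumption on tails (Theorem~\ref{thm:euclid}).

\paragraph{Distributions with arbitrary covariance.}
For sub-Gaussian data with $\eps n\gtrsim\log n\log(n/\del)$, we estimate the mean with an error that does not depend on $\del$.
The estimator needs only a bound on the tail of the spectrum (Corollary~\ref{cor:iid}).

\paragraph{Stopping is not enough.}
In high dimension, every filter in the hierarchy of \cite{TVCa} leaves the Gaussian mechanism with its factor $\log(1/\del)$, on every database.
A filter that also reads the database still needs a factor $\log n$ on orthonormal records when $\del\le1/(10n)$ (Proposition~\ref{prop:stopping}).

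\subsection{Quantitative Summary and Proof Ideas}

Table~\ref{tab:summary} compares the three ways of using realised information.

\begin{table}[h]
\centering
\caption{Noise variance needed to answer on $n$ orthonormal records, for $\eps=1$, large $n$, $\del\le1/(10n)$ and $k\ge\max\{n,2500\log^2(1/\del)\}$. Privacy is required on all databases of records with norm at most one.}
\label{tab:summary}
\begin{tabular}{llc}
\toprule
Noise & Filter reads & Variance\\
\midrule
Isotropic Gaussian & outputs & $\Omega(\log(1/\del))$\\
Isotropic Gaussian & outputs and database & $\Omega(\log n)$\\
Shaped by realised loss & outputs and database & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proof ideas.}
A Gaussian density is proportional to $e^{-\Phi^*}$, where $\Phi$ is its cumulant generating function and $\Phi^*$ is the convex conjugate.
We use instead
\[
\Phi(v)=\frac u2\|v\|^2+\sum_i\psi(\ip v{g_i}),
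\]
where $\psi(t)=t+t^2/2$ for $|t|\le B$ and $\psi$ is bounded above.
The linear term carries the signal, and the quadratic term adds noise along the data.
The upper bound caps the amount by which one record can raise the unnormalised log-density.
At the maximiser $v$ that defines $\Phi^*(y)$, the number $\ip v{g_i}$ is the first-order privacy loss caused by the shift $g_i$ at the output $y$.

The difficulty is that $\Phi$ is not convex.
It behaves convexly only where the \emph{unlucky} records, those with $|\ip v{g_i}|>B$, are outweighed in every direction by the others and by the isotropic term.
We extend $\Phi$ convexly from this region, and must then show that a typical output falls inside it.
A constant fraction of the records may be unlucky, and they are strongly dependent.

We proceed in three steps.
First, the maximiser is the gradient of the negative log-density, and smoothness makes it sub-Gaussian.
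Second, a theorem of Park and Pham \cite{PP} then lets us replace the unlucky set by an independently sampled set.
Third, we control that set by a form of Rudelson's inequality in which the usual factor $\log n$ is replaced by the norm of the worst $\log n$ vectors.
The usual inequality would restore the very logarithm that we want to remove.

Finally, a filter checks the realised losses before release.
This gives privacy on all databases, including those for which the argument above fails.

\subsection{Related Work}

Privacy filters were introduced in \cite{RRUV}, and filters with a separate account for each record in \cite{FZ}.
Those accounts record the cost of the mechanisms used, and do not depend on the realised noise.
The idea of filtering on realised loss for approximate DP comes from \cite{TVCa,TVCb}.

Fingerprinting shows that $k$ counting queries need error $\Omega(\sqrt k/(\eps n))$, even for product distributions \cite{BUV,KU}.
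The additional factor $\sqrt{\log(1/\del)}$ in \cite{SU} comes from repeating records, and our lower bounds use the same group-privacy idea.
The asymptotic optimality of Gaussian additive noise in high dimension is studied in \cite{WBP}.

When $n\gtrsim k/\eps$, estimators based on the exponential mechanism avoid a multiplicative $\log(1/\del)$ \cite{BGSUZ,HKM}.
For $k\gg n$, the closest upper bounds we know are those of Dagan et al.\ \cite{DJYZZ} for anisotropic distributions, which keep the factor.
Some dependence on $k$ is unavoidable when the covariance is unknown \cite{GLSUZ}.
Adding noise along the empirical covariance is an idea from \cite{BGSUZ,BHS,KDH}.

Several parts of the construction are borrowed.
The density is an exponential mechanism \cite{MT} whose score combines the exponent of the saddlepoint approximation \cite{Dan} with a truncation in the style of Catoni \cite{Cat}.
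The convex extension is that of \cite{THG,ALM}.
The final check is a form of propose-test-release \cite{DL} that examines only subsets of the data, as in \cite{KLa,LRSS}.
The passage from one-sided to two-sided privacy by subsampling is due to Ghazi et al.\ \cite{GKKMS}.
Our refinement of Rudelson's inequality \cite{Rud} uses creation and annihilation operators, a standard device for operator Khintchine inequalities \cite{Buc}.

\section{Filtered Release of a Batch}

\subsection{Privacy Model}

There are $k$ linear queries, all known before any is answered.
We identify record $i$ with the vector $g_i\in\R^k$ of its contributions, so a database $x$ is a finite multiset of vectors.
Neighbouring databases differ by adding or removing one record.
For $S\subseteq x$, write
\[
\mu_S:=\sum_{i\in S}g_i,\qquad A_S:=\sum_{i\in S}g_ig_i^\top .
\]
The true answer is $\mu_x$.
Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order.

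A \emph{procedure} outputs $Y\in\R^k$ or refuses, which we write as $Y=\bot$.
Let $P_x$ be the law of $Y$ on $x$.
The procedure is $(\eps,\del)$-DP if $P_x(E)\le e^\eps P_{x'}(E)+\del$ for all neighbours $x,x'$ and all events $E\subseteq\R^k\cup\{\bot\}$.
A valid sequential filter in the sense of \cite{TVCa} gives such a procedure by post-processing: output the answers if all $k$ are released, and $\bot$ otherwise.

\subsection{Noise Level and Crowding}

\begin{definition}[Noise level]
Let $a>0$ and $b\ge0$.
A procedure has \emph{noise level} $(a,b)$ if, for every database $x$ and every $h\in\R^k$,
\[
\E_x\big[e^{\ip h{Y-\mu_x}};\,Y\ne\bot\big]\le\exp\Big(\tfrac12h^\top(aI+bA_x)h\Big).
\]
It \emph{admits} $x$ if $P_x(Y\neq\bot)\ge1/2$.
\end{definition}

Isotropic Gaussian noise of variance $\sigma^2$, followed by any filter, has noise level $(\sigma^2,0)$.
The matrix $A_x$ is the covariance of the answer under the Poisson bootstrap.
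A constant $b$ therefore permits an error comparable to resampling the data.

\begin{definition}[Crowding]
For an integer $s\ge1$ and $\eta\ge0$, the \emph{crowding} $\crd_{s,\eta}(x)$ is the least $K\ge0$ such that
\[
A_R\preceq KI+\eta A_x\qquad\text{for all }R\subseteq x\text{ with }|R|\le s .
\]
\end{definition}

For records of norm at most one, we have the following examples.
\begin{enumerate}[label=\roman*)]
\item Every database has $\crd_{s,\eta}(x)\le s$.
\item If each record has $|\ip{g_i}{g_j}|>1/s$ for at most $D$ other records, then $\crd_{s,\eta}(x)\le D+2$.
This is Gershgorin's theorem applied to the Gram matrix of $R$.
\item Orthonormal vectors with multiplicities $m_j$ have crowding $\max_j(\min\{m_j,s\}-\eta m_j)_+$.
A vector repeated at least $s/\eta$ times contributes nothing.
\end{enumerate}

\section{The Price of Crowding}

\subsection{Achievable Noise}

\begin{theorem}[Noise set by crowding]\label{thm:main}
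There are universal constants $C,\eta_0>0$ with the following property.
For all $k\ge1$, $\eps\in(0,1]$, $\del\in(0,1/2)$ and $K>0$, there is an $(\eps,\del)$-DP procedure such that:
\begin{enumerate}[label=\roman*)]
\item It has noise level $(CK/\eps^2,\,C/\eps^2)$, and every database $x$ satisfies
\[
\E_x\big[(Y-\mu_x)(Y-\mu_x)^\top;\,Y\ne\bot\big]\preceq C\Big(\frac K{\eps^2}I+\frac1\eps A_x\Big).
\]
\item If $x$ has $n\ge1$ records and $\crd_{s,\eta_0\eps}(x)\le K$ for $s=\lceil\log(n/\del)\rceil$, then $P_x(Y\ne\bot)\ge0.9$.
\end{enumerate}
\end{theorem}

The procedure and its analysis are in Appendix~\ref{app:main}.
For records of norm at most one, the total squared error is $O(Kk/\eps^2+n/\eps)$.
The first term dominates when $K\ge1$ and $k\ge\eps n$.
In that regime, and for $\del\le1/n$, the choice $K=s$ covers every database and recovers the error of the Gaussian mechanism.
The choice $K=2$ covers every database without near-duplicates, in the sense of example ii) with $D=0$, and removes the factor $\log(1/\del)$.

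\subsection{Necessary Noise}

\begin{theorem}[Converse for each database]\label{thm:converse}
There is a universal constant $C'$ with the following property.
Let $x$ have $n\ge1$ records, and let $\eps\le1$, $0<\del\le\min\{2^{-9},1/n\}$, $s=\lceil\log(n/\del)\rceil$ and $\Lambda=C'\log\log(1/\del)$.
If an $(\eps,\del)$-DP procedure with noise level $(a,b)$ admits $x$, then
\[
\crd_{s,\Lambda b}(x)\le\Lambda a .
\]
It suffices that privacy and the noise level hold on the subsets of $x$.
\end{theorem}

Thus, if any private procedure with noise level $(K/\Lambda,\eta_0\eps/\Lambda)$ admits such a database, the procedure of Theorem~\ref{thm:main} admits it too.
For fixed $\eps$, the two noise levels differ by a factor $O(\log\log(1/\del))$.
The term in $A_x$ cannot simply be deleted from Theorem~\ref{thm:main}.
A large database of identical unit vectors has crowding zero, yet Lemma~\ref{lem:group} shows that admitting it with $b=0$ forces $a=\Omega(\log(1/\del))$.

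Theorem~\ref{thm:converse} uses sub-Gaussian tails.
The next result, which adapts the argument of \cite{SU}, shows that heavier tails do not improve the worst-case dependence on $K$.

\begin{theorem}[Euclidean error]\label{thm:euclid}
Let $K$ be an integer with $1\le K\le\frac14\log(1/\del)$, and let $500K\le k\le1/\del$.
For every $(1,\del)$-DP procedure, there is a database of at most $k$ unit vectors with $A_x\preceq KI$ on which, with probability more than $1/2$, the procedure refuses or $\|Y-\mu_x\|^2>Kk/4000$.
\end{theorem}

These databases have crowding at most $K$, and Theorem~\ref{thm:main} gives squared error $O(Kk)$ on them.
The two lower bounds are proved in Appendices~\ref{app:converse} and~\ref{app:euclid}.

\subsection{Distributions with Arbitrary Covariance}

Call a random vector $X$ \emph{$\nu$-sub-Gaussian} if $\|\ip Xh\|_{\psi_2}\le\nu\|\ip Xh\|_{L^2}$ for all $h$.
Every Gaussian vector, with any mean and covariance, has this property for a universal $\nu$.

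\begin{corollary}\label{cor:iid}
For every $\nu$ there are $c_\nu,C_\nu>0$ with the following property.
Let $\eps\in(0,1]$, $\del\in(0,1/2)$, $n\ge3$ and $\tau>0$, and suppose that
$\ell:=\lfloor c_\nu\eps n\rfloor\ge\lceil\log(n/\del)\rceil\log n$.
There is an $(\eps,\del)$-DP estimator $\hat\mu$ with the following guarantee.
Let $X\in\R^k$ be $\nu$-sub-Gaussian, and suppose that the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Gamma=\E XX^\top$ satisfy $\sum_{j>\ell}\lambda_j\le\tau$.
Then, given $n$ independent copies of $X$, with probability at least $0.8$,
\[
\|\hat\mu-\E X\|^2\le C_\nu\Big(\frac{\tr\Gamma}{\eps n}+\frac{k\tau}{\eps^2n^2}\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:iid}.
No eigenvectors need to be known, and no eigenvalue gap is required.
For example, take a product distribution on $\{\pm1\}^k$ with means in $[-1/2,1/2]$, and let $k\ge\eps n$.
With $\tau=k$, the root-mean-square error per query is $O(\sqrt k/(\eps n))$, which is the order of the fingerprinting bound.

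\section{Why Stopping Is Not Enough}

Theorem~\ref{thm:main} uses two resources outside the hierarchy of \cite{TVCa}.
The procedure reads the database when it decides whether to answer, and it changes the shape of the noise.
We now examine what happens to the Gaussian mechanism without them.

\begin{proposition}\label{prop:stopping}
Apply a filter to $\mu_x+N(0,\sigma^2I)$, where $\sigma>0$.
Suppose that the result is $(1,\del)$-DP on databases of records with norm at most one, where $0<\del\le2^{-9}$.
\begin{enumerate}[label=\roman*)]
\item Suppose that the filter uses only the noisy answers and independent randomness, and that $k\ge2500\log^2(1/\del)$.
If it admits even one database, then $\sigma^2\ge\log(1/\del)/216$.
\item Suppose that the filter may also read the database, that $n$ exceeds a universal constant, and that $\del\le1/(10n)$.
If it admits a database of $n$ orthonormal records, then $\sigma^2\ge(\log n)/16$.
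\end{enumerate}
\end{proposition}

Part i) covers spec-level, mechanism-level and realisation-level filters, randomised or not.
Such filters cannot tell from the outputs whether the database contains a small group of duplicates.
In part ii) the filter knows that there are none, but some record is almost always unlucky.
The proof is in Appendix~\ref{app:stopping}.

\section{Discussion and Open Problems}

The gain sought from realisation-level accounting is available for ordinary linear queries on an unrestricted database space, and it is governed by groups of logarithmically many records.
In our construction it comes from letting the realised loss shape the noise.

The main limitation is that the queries form one batch.
Basic composition handles $J$ adaptively chosen batches with $\eps/J$ in place of $\eps$, which gives a gain only for $J\ll\log(1/\del)$.
We do not know whether the same criterion is achievable for fully adaptive queries.

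We also give no efficient implementation.
The filter examines $n^{O(\log(1/\del))}$ subsets, and the constants are large.
Finally, our bounds for individual databases differ by a factor $\log\log(1/\del)$, and their dependence on $\eps$ does not match as $\eps\to0$.

\appendix

\section{Supporting Results}

\subsection{A Sparse Form of Rudelson's Inequality}

For vectors $h_1,\dots,h_n$ and $R\subseteq[n]$, write $H_R=\sum_{i\in R}h_ih_i^\top$.

\begin{lemma}\label{lem:rudelson}
Let $q\ge\max\{1,\log n\}$ be an integer.
Suppose that $\|H_{[n]}\|\le\alpha$, and that $\|H_R\|\le\kappa$ whenever $|R|\le q$.
If $\xi_1,\dots,\xi_n$ are independent Bernoulli variables with mean $p\in(0,1)$, then
\[
\E\Big\|\sum_i(\xi_i-p)h_ih_i^\top\Big\|\le4\sqrt{p\alpha\kappa}+2\kappa .
\]
\end{lemma}

\begin{proof}
Call the random matrix $X$.
Let $\varphi_i=(\xi_i-p)/\sqrt{p(1-p)}$ and $\varphi_T=\prod_{i\in T}\varphi_i$.
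The $\varphi_T$ form an orthonormal basis.
A vector-valued function of $\xi$ can therefore be written $f=\sum_Tf_T\varphi_T$, with $\|f\|_2^2:=\E\|f\|^2=\sum_T\|f_T\|^2$.
Since $(\xi_i-p)\varphi_i=\sqrt{p(1-p)}+(1-2p)\varphi_i$, multiplication by $X$ acts as
\[
Xf=\sqrt{p(1-p)}\,(\mathsf Cf+\mathsf C^*f)+(1-2p)\mathsf Nf,
\]
where $(\mathsf Cf)_T=\sum_{i\in T}h_i\ip{h_i}{f_{T\setminus\{i\}}}$ and $(\mathsf Nf)_T=H_Tf_T$.

Let $f$ have degree at most $q-1$.
Only sets with $|T|\le q$ contribute to $\mathsf Cf$, so
\[
\|\mathsf Cf\|_2^2\le\kappa\sum_T\sum_{i\in T}\ip{h_i}{f_{T\setminus\{i\}}}^2
\le\kappa\sum_{T'}\sum_{i=1}^n\ip{h_i}{f_{T'}}^2\le\kappa\alpha\|f\|_2^2 .
\]
The function $\mathsf C^*f$ also has degree at most $q-1$, so
$\|\mathsf C^*f\|_2^2=\E\ip f{\mathsf C\mathsf C^*f}\le\sqrt{\kappa\alpha}\,\|f\|_2\|\mathsf C^*f\|_2$.
Moreover, $\|\mathsf Nf\|_2\le\kappa\|f\|_2$.
Hence $\|Xf\|_2\le m\|f\|_2$ with $m=2\sqrt{p\alpha\kappa}+\kappa$.

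Multiplication by $X$ raises the degree by at most one.
Starting from a constant unit vector $\theta$, we obtain $\E\|X^q\theta\|^2\le m^{2q}$.
Summing over an orthonormal basis of the span of the $h_i$ gives $\E\tr X^{2q}\le nm^{2q}$.
Thus $\E\|X\|\le n^{1/(2q)}m\le2m$.
\end{proof}

\subsection{The Unlucky Records}

We use the following theorem of Park and Pham, which proved Talagrand's conjecture on selector processes.

\begin{theorem}[\cite{PP}]\label{thm:pp}
There is a universal constant $L\ge1$ with the following property.
Let $f(U)=\sup_{\lambda\in\mathcal L}\sum_{i\in U}\lambda_i$ for $U\subseteq[n]$, where $\mathcal L\subseteq[0,\infty)^n$.
Let $U_p$ contain each index independently with probability $p\in(0,1)$, and suppose that $0<\E f(U_p)<\infty$.
Then there is a family $\mathcal G$ of subsets of $[n]$ with $\sum_{T\in\mathcal G}p^{|T|}\le1/2$ such that every $U$ with $f(U)\ge L\,\E f(U_p)$ contains a member of $\mathcal G$.
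\end{theorem}

Fix $\eta_*=1/(700L)$, and fix $B\ge1$ with $2e^{-B^2/16}\le\eta_*/50$.

\begin{lemma}\label{lem:unlucky}
Let $q\ge\max\{1,\log n\}$ be an integer.
Suppose that $\|H_{[n]}\|\le1$, and that $\|H_R\|\le\eta_*$ whenever $|R|\le q$.
Let $w$ be a random vector with $\E e^{\ip zw}\le e^{\|z\|^2}$ for all $z$.
Then the set $U=\{i:|\ip w{h_i}|>B/2\}$ satisfies $\|H_U\|\le1/100$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
We may assume that some $h_i$ is non-zero.
Fix $T\subseteq[n]$ and signs $(\sigma_i)_{i\in T}$, and put $z=\frac B4\sum_{i\in T}\sigma_ih_i$.
Then $\|z\|^2\le B^2|T|/16$.
If $\sigma_i\ip w{h_i}>B/2$ for all $i\in T$, then $\ip zw\ge B^2|T|/8$.
Markov's inequality and a union bound over the signs give
\[
P(T\subseteq U)\le\big(2e^{-B^2/16}\big)^{|T|}\le(\eta_*/50)^{|T|}.
\]
Apply Theorem~\ref{thm:pp} to $f(U)=\|H_U\|=\sup_{\|\theta\|=1}\sum_{i\in U}\ip\theta{h_i}^2$ with $p=\eta_*$.
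By Lemma~\ref{lem:rudelson}, $L\,\E f(U_p)\le L(\eta_*+4\eta_*+2\eta_*)=1/100$.
The members of $\mathcal G$ are non-empty, so
\[
P\big(\|H_U\|>1/100\big)\le\sum_{T\in\mathcal G}(\eta_*/50)^{|T|}\le\frac1{100}.\qedhere
\]
\end{proof}

\subsection{Group Privacy}

If two databases differ by $j$ records and $\eps\le1$, iterating the definition of DP gives
\begin{equation}\label{eq:group}
P_x(E)\le e^jP_{x'}(E)+je^j\del .
\end{equation}
For $\del\le2^{-9}$, let $j_0=\lfloor\frac13\log(1/\del)\rfloor$, and note that $j_0\ge\frac16\log(1/\del)$.

\begin{lemma}\label{lem:group}
Let $\eps\le1$ and $0<\del\le2^{-9}$.
Suppose that an $(\eps,\del)$-DP procedure has noise level $(a,b)$, and that $P_x(Y\ne\bot)\ge0.4$.
For a unit vector $\theta$, let $\sigma_\theta^2=a+b\,\theta^\top A_x\theta$.
Then $\ip\theta{\mu_R}\le5\sigma_\theta\sqrt{|R|}$ for all $R\subseteq x$ with $|R|\le j_0$.
Only the subsets of $x$ are used.
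\end{lemma}

\begin{proof}
Write $j=|R|$, $m=\ip\theta{\mu_R}$ and $\sigma=\sigma_\theta$.
We may assume that $m>2\sigma$, so $j\ge1$.
Let $E=\{Y\ne\bot,\ \ip\theta{Y-\mu_x}\ge-2\sigma\}$.
Chernoff's bound and $A_{x\setminus R}\preceq A_x$ give
\[
P_x(E)\ge0.4-e^{-2}>\tfrac14,\qquad P_{x\setminus R}(E)\le e^{-(m-2\sigma)^2/(2\sigma^2)} .
\]
Also $je^j\del\le e^{2j}\del\le\del^{1/3}\le1/8$.
Now \eqref{eq:group} yields $m\le\sigma\big(2+\sqrt{2j+2\log8}\big)\le5\sigma\sqrt j$.
\end{proof}

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first define a density $\pi_S$ for every database $S$.
We then bound its realised privacy losses on uncrowded databases, and finally add the filter.
Set
\[
\eta_1=\min\{\eta_*/4,\,1200^{-2}\},\qquad u=K/\eta_1,\qquad r=\lceil\log(1/\del)\rceil .
\]
A function is called $\beta$-smooth if its gradient is $\beta$-Lipschitz.
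We use the standard fact that a proper closed convex function is $\beta$-strongly convex if and only if its conjugate is $(1/\beta)$-smooth in the dual norm.

\paragraph{The potential.}
Let $\chi$ be the even function with $\chi(0)=0$ and
\[
\chi'(t)=\min\{2(t-B)_+,\ t+1\}\qquad(t\ge0).
\]
It is convex and $2$-smooth, and it vanishes on $[-B,B]$.
Put $\psi(t)=t+t^2/2-\chi(t)$.
For $t\ge0$, the odd function $t-\chi'(t)$ lies in $[-1,B]$, and it equals $-1$ once $t\ge2B+1$.
Since also $\psi(-t)=\psi(t)-2t$, we have
\begin{equation}\label{eq:psi}
|\psi'|\le2B,\qquad\psi\le c_0:=\psi(2B+1),\qquad\psi\ge-\tfrac12\ \text{ on }[-B,B].
\end{equation}

For a database $S$, let $\Sigma_S=uI+A_S$.
Write $\|v\|_S^2=v^\top\Sigma_Sv$, and write $\|y\|_{S,*}^2=y^\top\Sigma_S^{-1}y$ for the dual norm.
Define $F_S(v)=\sum_{i\in S}\chi(\ip v{g_i})$ and
\[
\Phi_S(v)=\frac u2\|v\|^2+\sum_{i\in S}\psi(\ip v{g_i})=\ip v{\mu_S}+\frac12\|v\|_S^2-F_S(v).
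\]
The unlucky records, and the region in which they are outweighed, are
\[
U_S(v)=\{i\in S:|\ip v{g_i}|>B\},\qquad V_S=\{v:A_{U_S(v)}\preceq\Sigma_S/8\}.
\]
The set $V_S$ is symmetric and contains $0$.

\begin{lemma}\label{lem:extension}
For every $S$ there is an even convex function $\bar F_S$ on $\R^k$ that is $\frac12$-smooth for $\|\cdot\|_S$ and has the same values and gradients as $F_S$ on $V_S$.
\end{lemma}

\begin{proof}
Choose coordinates in which $\Sigma_S=I$, and drop the subscript $S$.
For $v,v'\in V$, let $\Delta_i=\chi'(\ip{v'}{g_i})-\chi'(\ip v{g_i})$.
These numbers vanish outside $U(v)\cup U(v')$, and $\|A_{U(v)\cup U(v')}\|\le1/4$.
As $\chi$ is convex and $2$-smooth,
\begin{equation}\label{eq:cocoercive}
F(v')-F(v)-\ip{\nabla F(v)}{v'-v}\ \ge\ \frac14\sum_i\Delta_i^2\ \ge\ \|\nabla F(v')-\nabla F(v)\|^2 .
\end{equation}
Following \cite{THG,ALM}, define
\[
G(z)=\sup_{v'\in V}\Big\{\ip z{v'}-F(v')+\|z-\nabla F(v')\|^2\Big\}.
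\]
This function is closed, even and $2$-strongly convex.
For $v\in V$, we have $G(z)\ge\ip zv-F(v)$ for all $z$, and \eqref{eq:cocoercive} shows that equality holds at $z=\nabla F(v)$.
So $G$ is proper, and $\bar F=G^*$ is even, convex and $\frac12$-smooth.
For $v\in V$, the supremum defining $G^*(v)$ equals $F(v)$ and is attained at $\nabla F(v)$.
This gives both required equalities.
\end{proof}

\paragraph{The density.}
Define
\[
\bar\Phi_S(v)=\ip v{\mu_S}+\frac12\|v\|_S^2-\bar F_S(v),\qquad
J_S(y)=\max_v\{\ip vy-\bar\Phi_S(v)\},\qquad
\pi_S=\frac{e^{-J_S}}{Z_S},
\]
where $Z_S=\int e^{-J_S}$.
The function $\bar\Phi_S$ is $\frac12$-strongly convex and $1$-smooth for $\|\cdot\|_S$.
Hence $J_S$ is $2$-smooth and $1$-strongly convex for $\|\cdot\|_{S,*}$.
It is also symmetric about $\mu_S$.
The maximiser is $v_S(y)=\nabla J_S(y)$, and it satisfies $\nabla\bar\Phi_S(v_S(y))=y$.

For $y\sim\pi_S$ and every $h\in\R^k$, we claim that
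\begin{align}
\E e^{\ip h{y-\mu_S}}&\le e^{\|h\|_S^2/2},\label{eq:noise}\\
\E e^{\ip h{v_S(y)}}&\le e^{\|h\|_{S,*}^2}.\label{eq:score}
\end{align}
For \eqref{eq:noise}, write $\pi_S(\mu_S+z)=f(z)\phi(z)$, where $\phi$ is the $N(0,\Sigma_S)$ density and $f$ is even and log-concave.
The left side equals $e^{\|h\|_S^2/2}(f*\phi)(\Sigma_Sh)$.
A convolution of even log-concave functions is even and log-concave \cite{Pre}, so $f*\phi$ is largest at $0$, where it equals $1$.
For \eqref{eq:score}, smoothness gives
\[
-J_S(y)+\ip h{v_S(y)}\le-J_S(y-h)+\|h\|_{S,*}^2 .
\]
Exponentiate this inequality and integrate over $y$.

\paragraph{Realised privacy losses.}
The next lemma bounds the losses of all records simultaneously, by a constant that does not depend on their number.

\begin{lemma}\label{lem:stable}
There is a universal constant $C_1$ with the following property.
Let $q\ge\max\{r,\log|S|\}$ be an integer, and suppose that $A_R\preceq\frac12\eta_*\Sigma_S$ for all $R\subseteq S$ with $|R|\le q$.
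Then, with probability at least $0.99$ over $y\sim\pi_S$,
\[
\pi_T(y)\le C_1\,\pi_{T\setminus\{i\}}(y)\qquad\text{for all }i\in T\subseteq S\text{ with }|S\setminus T|<r .
\]
\end{lemma}

\begin{proof}
Call $T$ \emph{near} if $T\subseteq S$ and $|S\setminus T|\le r$.
For near $T$,
\begin{equation}\label{eq:near}
\tfrac12\Sigma_S\preceq\Sigma_T\preceq\Sigma_S,\qquad A_R\preceq\eta_*\Sigma_T\quad(R\subseteq S,\ |R|\le q).
\end{equation}
Let $W=\{v:A_{U_S(v)}\preceq\Sigma_S/16\}$.
By \eqref{eq:near}, $W\subseteq V_T$ for every near $T$.
Therefore $\bar\Phi_T$ and $\Phi_T$ have the same values and gradients on $W$.
Since $1/100+\eta_*/2\le1/16$, we have the following test:
\begin{equation}\label{eq:test}
U_S(v)\subseteq U'\cup R',\quad A_{U'}\preceq\Sigma_S/100,\quad R'\subseteq S,\quad|R'|\le r
\qquad\Longrightarrow\qquad v\in W .
\end{equation}

For near $T$, let $U'_T(y)=\{j\in T:|\ip{v_T(y)}{g_j}|>B/2\}$, and let $E_T$ be the set of $y$ with $A_{U'_T(y)}\preceq\Sigma_S/100$.
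Apply Lemma~\ref{lem:unlucky} to the vectors $h_j=\Sigma_T^{-1/2}g_j$ for $j\in T$, and to $w=\Sigma_T^{1/2}v_T(y)$.
Its hypotheses follow from $A_T\preceq\Sigma_T$, \eqref{eq:near} and \eqref{eq:score}.
Thus $\pi_T(E_T)\ge0.99$.
By \eqref{eq:test} with $R'=S\setminus T$, we have $v_T(y)\in W$ for all $y\in E_T$.

\medskip\noindent\emph{(a) Normalising constants.}
Let $T$ and $T'=T\setminus\{i\}$ be near, with $i\in T$.
Take $y\in E_{T'}$, and write $v=v_{T'}(y)$ and $t=\ip v{g_i}$.
As $v\in W$,
\[
\bar\Phi_T(v)=\bar\Phi_{T'}(v)+\psi(t),\qquad\nabla\bar\Phi_T(v)=y+\psi'(t)g_i .
\]
The $\frac12$-strong convexity of $\bar\Phi_T$ now gives
\[
J_T(y)\le J_{T'}(y)-\psi(t)+\psi'(t)^2\|g_i\|_{T,*}^2 .
\]
By \eqref{eq:near}, both $\|g_i\|_{T,*}$ and $\|g_i\|_{T',*}$ are at most $1$.
By \eqref{eq:score}, the event $|t|>B$ has $\pi_{T'}$-probability at most $2e^{-B^2/4}\le0.01$.
Using \eqref{eq:psi}, we conclude that $J_T\le J_{T'}+c_1$ on a set of $\pi_{T'}$-probability at least $1/2$, where $c_1=\frac12+4B^2$.
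Hence
\begin{equation}\label{eq:Z}
Z_T\ge\tfrac12e^{-c_1}Z_{T'} .
\end{equation}

\medskip\noindent\emph{(b) Removing records keeps the maximiser in $W$.}
Fix $y\in E_S$, and let $v=v_S(y)\in W$.
For near $T$,
\[
\nabla\bar\Phi_T(v_T(y))-\nabla\bar\Phi_T(v)=\sum_{i\in S\setminus T}\psi'(\ip v{g_i})\,g_i .
\]
By \eqref{eq:psi} and \eqref{eq:near}, the right side has squared $\|\cdot\|_{T,*}$-norm at most $4\eta_*B^2r$.
Strong convexity gives $\|v_T(y)-v\|_T^2\le16\eta_*B^2r$.
Since $A_S\preceq2\Sigma_T$,
\[
\sum_{j\in S}\ip{v_T(y)-v}{g_j}^2\le32\eta_*B^2r .
\]
The set $R'$ of $j\in S$ with $|\ip{v_T(y)-v}{g_j}|>B/2$ therefore has at most $128\eta_*r\le r$ elements.
We have $U_S(v_T(y))\subseteq U'_S(y)\cup R'$, so \eqref{eq:test} shows that $v_T(y)\in W$.
This holds for all near $T$ on the single event $E_S$.

\medskip\noindent\emph{(c) Comparing densities.}
Let $y\in E_S$, and let $T$ and $T'=T\setminus\{i\}$ be near, with $i\in T$.
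By (b), $v'=v_{T'}(y)$ lies in $W$.
Hence
\[
J_T(y)\ge\ip{v'}y-\bar\Phi_T(v')=J_{T'}(y)-\psi(\ip{v'}{g_i})\ge J_{T'}(y)-c_0 .
\]
Together with \eqref{eq:Z}, this proves the lemma with $C_1=2e^{c_0+c_1}$.
\end{proof}

\paragraph{The procedure.}
For any database $S$, define the \emph{depth} $D_S(y)$ as the largest $j\in\{0,\dots,r\}$ such that
\[
\pi_T(y)\le C_1\pi_{T\setminus\{i\}}(y)\qquad\text{for all }i\in T\subseteq S\text{ with }|S\setminus T|<j .
\]
Let $C_2=\max\{100,eC_1\}$ and $p=\eps/C_2$.
On input $x$, the procedure acts as follows.
\begin{enumerate}
\item Form $S$ by keeping each record independently with probability $p$.
\item Draw $y\sim\pi_S$.
\item With probability $0.99\,e^{D_S(y)-r}$, output $Y=y/p$. Otherwise output $\bot$.
\end{enumerate}

\paragraph{Privacy.}
Let $Q_S$ be the law of the output given $S$, and let $S'$ be $S$ with one arbitrary record added.
If $D_{S'}(y)\ge1$, the definition of depth gives $\pi_{S'}(y)\le C_1\pi_S(y)$ and $D_S(y)\ge D_{S'}(y)-1$.
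At such $y$, the density of release under $S'$ is at most $eC_1$ times that under $S$.
The total probability of release at points with $D_{S'}(y)=0$ is at most $e^{-r}\le\del$.
Finally, $Q_S(\bot)\ge0.01$.
So for every event $E$,
\[
Q_{S'}(E)\le C_2Q_S(E)+\del .
\]
Let $x'$ be $x$ with one record added.
As in \cite{GKKMS}, conditioning on whether this record is sampled gives
\[
(1-p)P_x(E)\le P_{x'}(E)\le(1-p+pC_2)P_x(E)+p\del .
\]
Both $1/(1-p)$ and $1+pC_2$ are at most $e^\eps$, so the procedure is $(\eps,\del)$-DP.
No property of the database was used.

\paragraph{Noise level.}
Write $Y-\mu_x=(y-\mu_S)/p+(\mu_S/p-\mu_x)$, and bound the probability of release by one.
Apply \eqref{eq:noise} with $\Sigma_S\preceq uI+A_x$ to the first term, and Hoeffding's lemma to the second.
This gives
\[
\E_x\big[e^{\ip h{Y-\mu_x}};\,Y\ne\bot\big]\le\exp\Big(\frac{h^\top(uI+A_x)h}{2p^2}+\frac{h^\top A_xh}{8p^2}\Big).
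\]
By \eqref{eq:noise}, $\pi_S$ has mean $\mu_S$ and covariance at most $\Sigma_S$.
The second-moment matrix in part i) is therefore at most $p^{-2}\E\Sigma_S+p^{-1}A_x=p^{-2}uI+2p^{-1}A_x$.
This proves part i).

\paragraph{Probability of release.}
Set $\eta_0=\eta_1/C_2$ and $M=uI+pA_x$.
The hypothesis of part ii) says that $A_R\preceq\eta_1M$ whenever $|R|\le s$.
Apply Lemma~\ref{lem:rudelson} to $h_i=M^{-1/2}g_i$, with $q=s$, $\alpha=1/p$ and $\kappa=\eta_1$.
We obtain
\[
\E\big\|M^{-1/2}(\Sigma_S-M)M^{-1/2}\big\|\le6\sqrt{\eta_1}\le\frac1{200}.
\]
By Markov's inequality, $\Sigma_S\succeq M/2$ with probability at least $0.99$.
On this event, $A_R\preceq2\eta_1\Sigma_S\preceq\frac12\eta_*\Sigma_S$ whenever $|R|\le s$.
Lemma~\ref{lem:stable} with $q=s$ then gives $D_S(y)=r$ with conditional probability at least $0.99$.
The probability of release is at least $0.99^3>0.9$.
\qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

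Fix a unit vector $\theta$.
Apply Lemma~\ref{lem:group} to the $\min\{j,j_0\}$ records with the largest values of $\ip\theta{g_i}$.
It shows that the $j$-th largest value is at most $5\sigma_\theta/\sqrt{\min\{j,j_0\}}$.
The same holds for $-\theta$.
So every $R$ with $|R|\le s$ satisfies
\[
\theta^\top A_R\theta\le2\sum_{j=1}^s\frac{25\sigma_\theta^2}{\min\{j,j_0\}}\le50\sigma_\theta^2\Big(1+\log j_0+\frac s{j_0}\Big).
\]
Since $\del\le1/n$, we have $s\le3\log(1/\del)\le18j_0$.
Hence $A_R\preceq\Lambda(aI+bA_x)$ for a suitable $C'$.
\qed

\subsection{Proof of Theorem~\ref{thm:euclid}}\label{app:euclid}

Let $N=\lfloor k/(500K)\rfloor$, so that $N\ge k/(1000K)$.
Let $w_1,\dots,w_N$ be a uniformly random orthonormal system, and let $x$ contain $K$ copies of each.
Then $A_x\preceq KI$ and $\|\mu_x\|^2=K^2N\ge Kk/1000$.
Put $\theta=Y/\|Y\|$, with $\theta=0$ if $Y\in\{0,\bot\}$.

Suppose that the conclusion fails for every such database.
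Then $\|Y-\mu_x\|\le\|\mu_x\|/2$ with probability at least $1/2$, and on that event $\ip\theta{\mu_x}\ge\|\mu_x\|/2$.
Consequently,
\begin{equation}\label{eq:correlation}
\sum_{i=1}^N\E\ip\theta{w_i}_+\ge\frac{\sqrt N}4 .
\end{equation}

Given the other vectors, $w_i$ is uniform on the unit sphere of a subspace of dimension at least $k/2$.
If its copies are removed from $x$, the output is conditionally independent of $w_i$.
The standard bound for spherical caps then gives $P(\ip\theta{w_i}>t)\le e^{-kt^2/4}$.
Also $Ke^K\del\le\sqrt\del\le k^{-1/2}$.
By \eqref{eq:group}, on the full database,
\[
\E\ip\theta{w_i}_+\le\int_0^1\min\{1,e^{K-kt^2/4}\}\,dt+k^{-1/2}
\le\frac{2\sqrt K+\sqrt\pi+1}{\sqrt k}\le5\sqrt{\frac Kk}.
\]
With \eqref{eq:correlation}, this forces $N\ge k/(400K)$, a contradiction.
\qed

\subsection{Proof of Corollary~\ref{cor:iid}}\label{app:iid}

We use the following bound of Koltchinskii and Lounici \cite[Theorem~9]{KLo}.
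Let $X_1,\dots,X_m$ be independent copies of a centred $\nu$-sub-Gaussian vector with covariance $\Gamma'$, and let $t\ge1$.
Put $\rho=\tr\Gamma'+t\|\Gamma'\|$.
With probability at least $1-e^{-t}$,
\[
\Big\|\sum_{i=1}^mX_iX_i^\top-m\Gamma'\Big\|=O_\nu\Big(\sqrt{m\|\Gamma'\|\rho}+\rho\Big).
\]
Multiplying by an independent random sign shows that the same holds for uncentred vectors with second-moment matrix $\Gamma'$.

Let $s=\lceil\log(n/\del)\rceil$ and $\gamma=\tau/\ell$.
The vector $(\Gamma+\gamma I)^{-1/2}X$ is $\nu$-sub-Gaussian.
Its second-moment matrix has norm at most $1$ and trace at most $\ell+\tau/\gamma=2\ell$.
Apply the bound with $t=5\ell$ to the whole sample, and to each of the at most $n^s\le e^\ell$ subsets of size $s\le\ell$.
If $c_\nu$ is small enough, then with probability at least $1-2e^{-4}>0.96$,
\[
A_R\preceq C_3\ell(\Gamma+\gamma I)\quad(|R|\le s),\qquad
A_x\succeq n\Gamma-\frac n2(\Gamma+\gamma I),
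\]
where $C_3$ depends only on $\nu$.
The second inequality gives $\Gamma\preceq\frac2nA_x+\gamma I$.
Therefore
\[
A_R\preceq2C_3\tau I+2C_3c_\nu\eps A_x\qquad(|R|\le s).
\]

Choose $c_\nu$ so that also $2C_3c_\nu\le\eta_0$.
Run the procedure of Theorem~\ref{thm:main} with $K=2C_3\tau$, and set $\hat\mu=Y/n$, treating $n$ as a public parameter.
The procedure answers with probability at least $0.96\cdot0.9>0.86$.
By part i) of the theorem and $\E\|\mu_x/n-\E X\|^2\le\tr\Gamma/n$,
\[
\E\big[\|\hat\mu-\E X\|^2;\,Y\ne\bot\big]=O_\nu\Big(\frac{\tr\Gamma}{\eps n}+\frac{k\tau}{\eps^2n^2}\Big).
\]
Markov's inequality completes the proof.
\qed

\subsection{Proof of Proposition~\ref{prop:stopping}}\label{app:stopping}

\paragraph{Filters that read only the outputs.}
Let $x$ be admitted, and suppose that $\sigma^2\le j_0/36$.
Draw $\theta$ uniformly from $\{\pm k^{-1/2}\}^k$.
Form $x_\theta$ by adding to $x$ a set $R$ of $j_0$ copies of $6\sigma\theta/\sqrt{j_0}$, a vector of norm at most one.
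Consider the law of the unfiltered answer on $x_\theta$, averaged over $\theta$.
Its $\chi^2$-divergence from the law on $x$ is
\[
\cosh(36j_0/k)^k-1\le e^{648j_0^2/k}-1\le0.04 .
\]
The total variation distance is thus at most $0.1$.
The probability of release is the expectation of one fixed $[0,1]$-valued function of the answer, so it is at least $0.4$ on some $x_\theta$.
But $\ip\theta{\mu_R}=6\sigma\sqrt{j_0}$, which contradicts Lemma~\ref{lem:group} with noise level $(\sigma^2,0)$.
Hence $\sigma^2>j_0/36\ge\log(1/\del)/216$.

\paragraph{Filters that also read the database.}
Choose coordinates in which the records are the first $n$ basis vectors, and let $\tilde Y$ be the unfiltered answer.
Define $t$ by $P(N(0,1)>t)=2/n$, so that $t^2\ge\log n$ for large $n$.
Let $E_i=\{\tilde Y_i>1+\sigma t\}$.
On $x$ these events are independent, and their union has probability at least $1-e^{-2}$.

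On $E_i$, removing record $i$ multiplies the Gaussian density by $e^{-(\tilde Y_i-1/2)/\sigma^2}\le e^{-t/\sigma}$.
Privacy therefore gives
\[
P_x(E_i,\ Y\ne\bot)\le e\cdot\frac2n\,e^{-t/\sigma}+\del .
\]
Summing over $i$ yields $\frac12-e^{-2}\le2e^{1-t/\sigma}+\frac1{10}$.
It follows that $t/\sigma\le4$, and so $\sigma^2\ge(\log n)/16$.
\qed

\end{document}
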